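# Algebraic relaxation of the continuous time Minority Game throughout its crowded phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the noiseless continuous time equations of the Thermal Minority Game can approach their zero temperature asymptotic state, for $N$ agents with Gaussian strategies and Gaussian initial scores of fixed width. At zero temperature the relaxation is algebraic for every reduced dimension below the critical one. In disorder average, the scores approach their limit as $(t/N)^{-1}$ and the predictability decays as $(t/N)^{-4}$, with matching upper and lower bounds for times between order $N$ and order $N^2$. The motion stops at a time which is $O(N^2)$ in probability, and at least of order $N^2$ in a fixed fraction of the samples. No prescribed cooling schedule, with temperatures bounded by the initial width, improves the first exponent. The discrete game obeys the same law for the scores over a window of times that grows with that width.

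---

Populations of competing adaptive agents are close enough to disordered magnets for the same methods to apply, but their equations of motion are of a less familiar kind. The standard example is the Minority Game (MG) [1], in which $N$ agents react to $D$-dimensional public information and try to bid against one another. Its behaviour changes when $d=D/N$ crosses a value $d_c\approx0.3374$ [2]. In the crowded phase $d<d_c$ the agents can cancel the predictable part of the total bid in many different ways, and the dynamics has to select one of them.

The Thermal Minority Game (TMG) [3] adds a temperature $T$ to the agents' choices. Garrahan, Moro and Sherrington [4] reduced it to continuous time equations for the scores. They found that below $d_c$ the outcome depends on the initial scores, and left the asymptotic solution of the equations as an open problem. Stationary states were later studied with replicas [5] and generating functionals [6]. The time needed to reach them has been taken to be proportional to $N$, and to $NT$ at high temperature [4,5,7]. We know of no relaxation law for these equations in the crowded phase at low temperature.

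At $T=0$ the equations turn out to be a gradient flow which solves a random linear program. Convergence times on such programs have been studied for an interior point flow [8] and bounded above for a primal–dual method [9], but neither analysis covers this flow. On the static side, a whole phase of marginal minima occurs in the non-convex perceptron with linear cost [10], and a cubic relation between cost and distance was found for near-optimal solutions of random combinatorial problems [11].

Here we prove, for Gaussian strategies and initial scores, that order $N$ cannot be the time scale of an exponential relaxation at $T=0$ anywhere below $d_c$. The approach to the asymptotic state is a power law, whose exponents we find, and it continues to times of order $N^2$. The main point is the lower bound. Changing the strategies by a relative amount $\delta$ displaces the asymptotic state by $\delta^{2/3}$, but displaces the trajectory only by $\delta\sqrt{t/N}$, so the trajectory cannot arrive early. Comparing correlated samples in this way is an idea from the study of disorder chaos and of stable algorithms [12]. We treat $T=0$ first, and then cooling schedules and the discrete game.

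The model is that of [4], with the Gaussian strategies allowed there. Agent $i$ holds two independent standard normal vectors $R_i^{1,2}=\omega_i\pm\xi_i$ in $\mathbb R^D$ and a score difference $p_i$. In each round the agents choose independent signs $z_i$ with means $s_i=\tanh(p_i/T)$. An information vector $I$ is drawn uniformly from the unit sphere, and

$$
p_i(t+1)=p_i(t)-\frac1N\sum_j\big[(\omega_j+z_j\xi_j)\cdot I\big]\,(\xi_i\cdot I). \tag{1}
$$

The noiseless continuous time dynamics is

$$
\frac{dp_i}{dt}=-\frac{\partial\mathcal H}{\partial s_i},\qquad 
\mathcal H=\frac1{2ND}\Big|\sum_j(\omega_j+s_j\xi_j)\Big|^2 , \tag{2}
$$

where $\mathcal H$ is the predictability. At $T=0$ this is Eq. (3) of [4]. In that case $s_i=\operatorname{sgn}p_i$, and as usual for a discontinuous equation $s_i$ may take any value in $[-1,1]$ when $p_i=0$. At $T>0$ it is the drift of Eq. (8) of [4].

The initial scores are independent $N(0,\kappa^2)$ variables, independent of the strategies, with any width $\kappa>0$. We measure time by

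$$\tau=t/(2\kappa D).$$

Let $Z$ be standard normal and let $[x]$ be $x$ clipped to $[-1,1]$. The critical point of [2,6] can be written as

$$
\sqrt{d_c}=\max_{x>0}\frac{\mathbb E\,Z[xZ]}{\sqrt{1+\mathbb E[xZ]^2}} . \tag{3}
$$

Throughout, $0<d<d_c$ is fixed, $D=\lceil dN\rceil$ and $N$ is large. The positive constants $c,C$ depend only on $d$ and may change from line to line. Both an overline and $\mathbb E$ denote averages over all randomness.

We shall define an event $\mathcal G$, of probability at least $1-e^{-cN}$, on which the $T=0$ solution of (2) reaches a limit $p^*$ at a finite time $t_*$. Put $\Delta^2=|p(t)-p^*|^2/(N\kappa^2)$ on $\mathcal G$, and $\Delta=0$ elsewhere.

**Theorem 1.** *The solution of (2) at $T=0$ has the following properties.*

*(a) For $1\le\tau\le cN$,*
$$
c\,\tau^{-2}\le\overline{\Delta^2}\le C\tau^{-2},\qquad c\,\tau^{-4}\le\overline{\mathcal H}\le C\tau^{-4}. \tag{4}
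$$

*(b) With probability tending to one, (4) holds without the averages, simultaneously for all $1\le\tau\le N^{1/7}$.*

*(c) With probability at least $c$, $t_*\ge c\kappa N^2$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $N$, $t_*\le C_\varepsilon\kappa N^2$ with probability at least $1-\varepsilon$.*

We begin by writing (2) as a gradient flow. Let
$$g_i=\sqrt2\,\xi_i,\qquad \eta=\frac{\sqrt2}{N}\sum_i\omega_i,\qquad b=p(0)/\kappa,$$
and let $G$ be the $N\times D$ matrix with rows $g_i$. The entries of $G$, $b$ and $\sqrt N\eta$ are independent standard normals. The scores move only along the range of $G$, as noted in [5], so $p=\kappa(b+Gy)$ with $y(0)=0$. Then (2) becomes

$$
\dot y\in-\partial F(y),\qquad F(y)=\eta\cdot y+\frac1N\sum_i|b_i+g_i\cdot y|,\qquad \mathcal H=\frac{N}{4D}|\dot y|^2, \tag{5}
$$

where the dot is the right derivative in $\tau$. Since $F$ is convex, the solution exists and is unique, its speed is non-increasing, and $dF/d\tau=-|\dot y|^2$ [13]. Convexity also gives, for every $x$ and almost every $\tau$,

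$$
\frac12\frac{d}{d\tau}|y-x|^2\le F(x)-F(y). \tag{6}
$$

The speed is at most $|\eta|+\|G\|/\sqrt N$, which has bounded moments. Events of probability $e^{-cN}$ are therefore negligible in all the averages below.

For a small constant $c_0\le1$, let $\mathcal G$ be the event that

$$
\begin{gathered}
\eta\cdot y+\frac1N\sum_i|g_i\cdot y|\ge c_0|y|,\qquad \tfrac14|y|\le\frac{|Gy|}{\sqrt N}\le2|y|\quad\text{for all }y,\\
|\eta|\le1,\qquad |b|\le2\sqrt N,\qquad\max_i|g_i|\le\sqrt N .
\end{gathered} \tag{7}
$$

All but the first condition hold with probability $1-e^{-cN}$ by standard Gaussian estimates [14]. For the first we use Gordon's inequality [15]. For a standard Gaussian matrix $\Gamma$, independent standard Gaussian vectors $\gamma,\gamma'$, and compact sets of $y$ and $v$, it states that
$$
\mathbb P\big(\min_y\max_v v\cdot\Gamma y<x\big)\le2\,\mathbb P\big(\min_y\max_v(|y|\,\gamma\cdot v+|v|\,\gamma'\cdot y)\le x\big).
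$$
Let $\Gamma$ have rows $\sqrt N\eta,g_1,\dots,g_N$, and take $|y|=1$ and $v=(\sqrt N,s)$ with $s\in[-1,1]^N$. The min–max on the right is at least
$$\sqrt N\gamma_0+\sum_{i\ge1}\gamma_is_i-|\gamma'|\sqrt{N+|s|^2}$$
for any $s$. Choose $s_i=[x\gamma_i]$, with $x$ the maximizer in (3). Since $d<d_c$, this expression exceeds $c_0N$ except with probability $e^{-cN}$.

On $\mathcal G$ the function $F$ is $3$-Lipschitz, $F(0)\le2$ and $F(y)\ge c_0|y|-2$. Its minimizer $y^*$, and by (6) the whole trajectory, lie in the ball of radius $4/c_0$. We put $R=5/c_0$.

We next need the law of the disorder as seen from the minimum. Almost surely, all maximal minors of $G$ and of $(b,G)$ are non-zero. When $F$ is coercive its minimum is therefore attained at a point $y^*$ where $q=b+Gy^*$ vanishes on a set $S$ of exactly $D$ agents. Optimality means that
$$N\eta+G^{\mathsf T}s=0,\qquad s_i=\operatorname{sgn}q_i\ \ (i\notin S),\qquad |s_i|\le1\ \ (i\in S).$$
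From here on $s$ denotes this vector. Almost surely the slacks $\ell_i=1-|s_i|$, $i\in S$, are all positive, since otherwise $\eta$ would lie in one of finitely many hyperplanes determined by $G$.

Define the norm $\|u\|_\ell=\sum_{i\in S}\ell_i|g_i\cdot u|$. Substituting $\eta=-G^{\mathsf T}s/N$ in $F$ gives

$$
F(y^*+u)-F(y^*)\ge\frac1N\|u\|_\ell+\frac2N\sum_{i\notin S}\big(-s_i\,g_i\cdot u-|q_i|\big)_+ . \tag{8}
$$

So the minimizer is unique, and by (6) it is reached in finite time. Thus $p^*=\kappa q$, and on $\mathcal G$ the quantity $\Delta$ lies between $|y-y^*|/4$ and $2|y-y^*|$.

Now change variables from $(b,\eta)$ to $(y^*,q_{S^c},s_S)$ at fixed $G$ and $S$, as is done in the average-case analysis of linear programs [16]. The Jacobian is $N^{-D}(\det G_S)^2$, where $G_S$ consists of the rows in $S$. Each choice of the new variables gives a sample with exactly that unique minimizer. Their joint density with $S$ and $G$ is therefore proportional to

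$$
(\det G_S)^2\exp\Big(-\frac12\sum_i|g_i|^2-\frac12|q-Gy^*|^2-\frac1{2N}|G^{\mathsf T}s|^2\Big). \tag{9}
$$

Whenever we condition on some of these variables, we keep only those consequences of $\mathcal G$ which depend on the conditioned ones.

One consequence of (9) will be used twice.

**(Q)** Given $S,y^*,s,G$, the $|q_i|$ with $i\notin S$ are independent. Each is a normal variable of mean $\mu_i=s_i\,g_i\cdot y^*$ and variance one, conditioned to be positive. Its density is at most $1+|\mu_i|$, and is at least $c$ on $[0,1]$ when $|\mu_i|\le4R$. On $\mathcal G$ we have $\sum_i\mu_i^2\le4R^2N$.

The exponents come from asking how much of a random force the agents in $S$ can absorb without any of them leaving $[-1,1]$. Let $\zeta$ be an independent standard normal vector in $\mathbb R^D$. Let $\rho_\lambda$ be its distance from the parallelepiped
$$K_\lambda=\Big\{\sum_{i\in S}v_ig_i:\ |v_i|\le\lambda\ell_i\Big\}.$$
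For all $u$,

$$
|\zeta\cdot u|\le\lambda\|u\|_\ell+\rho_\lambda|u| . \tag{10}
$$

**Lemma 1.** *For every $\lambda>0$,*
$$
\mathbb E\exp\big(1_{\mathcal G}\,\rho_\lambda^2/8\big)\le\exp\big(C(N/\lambda)^{2/3}\big),\qquad \mathbb P(\mathcal G,\ \rho_\lambda>0)\le CN/\lambda .
$$

*Proof.* Let $\sum v_ig_i$ be the point of $K_\lambda$ nearest to $\zeta$, and let $u=\zeta-\sum v_ig_i$. Put $A=\{i\in S:g_i\cdot u\ne0\}$ and $m=|A|$. If $A$ is empty then $u=0$. For $i\in A$, optimality forces $v_i=\lambda\ell_i\operatorname{sgn}(g_i\cdot u)$.

The vector $u$ lies in the $m$-dimensional space $V_A$ orthogonal to the $g_j$ with $j\in S\setminus A$. Denote projection on $V_A$ by a tilde. Then $u=\tilde\zeta-x$, where $x=\sum_{A}v_i\tilde g_i$ satisfies $x\cdot u\ge0$. Hence $|u|\le|\tilde\zeta|$, and $x$ lies in the ball $B\subset V_A$ which has the segment $[0,\tilde\zeta]$ as a diameter. It follows that

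$$
1_{\{\rho_\lambda>0\}}\,e^{\rho_\lambda^2/8}\le\sum_{\emptyset\ne A\subseteq S}\ \sum_{\sigma\in\{\pm1\}^A}e^{|\tilde\zeta|^2/8}\,1\Big\{\lambda\sum_{i\in A}\sigma_i\ell_i\tilde g_i\in B\Big\}. \tag{11}
$$

Fix $A$, and condition on all the variables in (9) except $(g_i,s_i)_{i\in A}$. This fixes $V_A$ and $\psi=N^{-1}\sum_{j\notin A}s_jg_j$. On $\mathcal G$ we have $|\psi|\le2$ and $|y^*|\le R$.

Let $\mathbb E_0$ refer to independent standard normal $g_i$ and uniform $s_i\in(-1,1)$, for $i\in A$. Let $\tilde G$ be the $m\times m$ matrix of the $\tilde g_i$. Relative to $\mathbb E_0$, the conditional density is $\mathcal Z^{-1}(\det\tilde G)^2e^{-W}$, with
$$
W=\frac12\sum_{A}(g_i\cdot y^*)^2+\frac1{2N}\Big|\sum_As_ig_i\Big|^2+\psi\cdot\sum_As_ig_i .
$$

We first bound $\mathcal Z$ from below. We have $\mathbb E_0(\det\tilde G)^2=m!$. Under the weight $(\det\tilde G)^2/m!$, each $\tilde g_i$ is isotropic with $|\tilde g_i|^2\sim\chi^2_{m+2}$. The other components of the $g_i$, and the $s_i$, keep their laws and their independence. So each $g_i$ has second moment at most $3$ in every direction, and $W$ has mean at most $Cm$. Jensen's inequality gives $\mathcal Z\ge m!\,e^{-Cm}$.

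Next, $e^{-W}\le\exp\sum_A|\psi\cdot g_i|$, which does not involve $s$. Under $\mathbb E_0$ the $\ell_i$ are uniform on $(0,1)$. Summing the indicator in (11) over $\sigma$ and averaging over $s$ therefore gives the volume of a subset of $\{v\in\mathbb R^m:\lambda\tilde G^{\mathsf T}v\in B\}$. This is at most $\operatorname{vol}B/(\lambda^m|\det\tilde G|)$. Also
$$\operatorname{vol}B\le(C|\tilde\zeta|^2/m)^{m/2}\le C^me^{|\tilde\zeta|^2/8}.$$

By Cauchy–Schwarz, the contribution of $A$ to (11) has conditional mean at most
$$
\frac{C^m}{m!\,\lambda^m}\;\mathbb E_0\Big[|\det\tilde G|\,e^{\sum_A|\psi\cdot g_i|}\Big]\;\mathbb E\,e^{|\tilde\zeta|^2/4}\le\frac{C^m}{\lambda^m\sqrt{m!}} .
$$
There are at most $N^m/m!$ sets of size $m$. The mean of (11) on $\mathcal G$ is thus at most $\sum_{m\ge1}x^m/(m!)^{3/2}$, with $x=CN/\lambda$. This sum is at most $\exp(\tfrac32x^{2/3})-1$, and at most $2x$ when $x\le1$. ∎

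In particular, Jensen's inequality gives $\mathbb E[1_{\mathcal G}\rho_\lambda^2]\le C(N/\lambda)^{2/3}$.

We now compare two samples. For $0<\delta\le1$, keep $G$ and $b$ and replace $\eta$ by
$$\eta'=\sqrt{1-\delta^2}\,\eta+\delta\zeta/\sqrt N .$$
A prime marks quantities computed with $\eta'$. The two samples are exchangeable. With $a=1-\sqrt{1-\delta^2}\in[\delta^2/2,\delta^2]$, any square integrable function $f$ of the unprimed sample satisfies

$$
\mathbb E\,(\eta'-\eta)\cdot f=-a\,\mathbb E\,\eta\cdot f . \tag{12}
$$

Let $Y$ be the minimizer of $F$ on the ball of radius $R$. It is almost surely unique, because the minimum value is concave in $\eta$ and so differentiable almost everywhere. It equals $y^*$ on $\mathcal G$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for $L^2$ and $L^4$ norms over the disorder.

**Lemma 2.** *For $N^{-2}\le\delta\le1$ we have $\|Y-Y'\|_2\ge c\,\delta^{2/3}$.*

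*Proof.* Let $X=F'(Y)-F'(Y')$, so that $0\le X\le2R|\eta'-\eta|$. Since $F'(Y')$ and $F(Y)$ have the same law, (12) gives
$$\mathbb EX=\mathbb E(\eta'-\eta)\cdot Y=a\chi,\qquad \chi=-\mathbb E\,\eta\cdot Y .$$

The number $\chi$ does not depend on $\delta$. To bound it below take $\delta=1$, so that $\eta'$ is independent of the unprimed sample. If $\mathcal G$ holds, $|\eta'|\le1$ and $0<\varepsilon\le1$, then $Y-\varepsilon\eta'$ lies in the ball. Hence
$$
X\ge\varepsilon|\eta'|^2-\frac1N\sum_i\big(|q_i-\varepsilon g_i\cdot\eta'|-|q_i|\big).
$$
Average over $\eta'$; removing the restriction $|\eta'|\le1$ costs $O(e^{-cN})$. Each $g_i\cdot\eta'$ is normal with variance at most one. A term with $i\in S$ contributes at most $\varepsilon\sqrt{2/\pi}$ to the sum. A term with $i\notin S$ contributes at most $2\,\mathbb E_Z(\varepsilon Z-|q_i|)_+$, whose conditional mean is at most $\varepsilon^2(1+|\mu_i|)$ by (Q). Therefore
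$$\chi\ge\varepsilon d\big(1-\sqrt{2/\pi}\big)-C\varepsilon^2-O(e^{-cN}),$$
which is at least $c$ for a small fixed $\varepsilon$. So $\mathbb EX\ge c\delta^2$ for every $\delta$.

For an upper bound on $X$, put $u=Y'-Y$ and $\lambda=1/(\delta\sqrt N)$. On $\mathcal G$, (8) and (10) give
$$
X\le-\frac{\|u\|_\ell}{N}+\frac{\delta}{\sqrt N}|\zeta\cdot u|+\delta^2|u|\le\Big(\frac{\delta\rho_\lambda}{\sqrt N}+\delta^2\Big)|u| .
$$
By Lemma 1, $\mathbb E[1_{\mathcal G}\rho_\lambda^2]\le CN\delta^{2/3}$. Cauchy–Schwarz then gives $c\delta^2\le C\delta^{4/3}\|u\|_2+O(e^{-cN})$, which is the claim. ∎

The trajectory is much less sensitive than its endpoint. Since $F-\eta\cdot y$ is convex and is the same in both samples,
$$\tfrac12\frac{d}{d\tau}|y-y'|^2\le(\eta'-\eta)\cdot(y-y').$$
By (12) and exchangeability, the right side has mean $-2a\,\mathbb E\,\eta\cdot y$. This is at most $C\delta^2$ for $\tau\le N$, because $|y|\le R$ on $\mathcal G$. Thus

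$$
\|y(\tau)-y'(\tau)\|_2\le C\delta\sqrt\tau . \tag{13}
$$

The triangle inequality and Lemma 2 give $2\|y(\tau)-Y\|_2\ge c\delta^{2/3}-C\delta\sqrt\tau$. Take $\delta=\varepsilon\tau^{-3/2}$ with a small fixed $\varepsilon$. Writing $u(\tau)=y(\tau)-y^*$ on $\mathcal G$ and $u(\tau)=0$ elsewhere, we obtain the lower bound

$$
\|u(\tau)\|_2\ge c/\tau,\qquad1\le\tau\le N. \tag{14}
$$

To show that (14) is attained we need the growth of $F$ near its minimum. Passing from growth to a rate is standard [17], and the last step of the next proof is Mendelson's small-ball argument [18].

**Lemma 3.** *There is $c_1=c_1(d)>0$ such that, for each $0<r\le1$, on $\mathcal G$ and outside an event of probability $Ce^{-crN}$,*
$$F(y^*+u)-F(y^*)\ge c_1r^3\qquad\text{for all }|u|=r .$$
*For each $L\ge1$, on $\mathcal G$ and outside an event of probability $C/L$,*
$$F(y^*+u)-F(y^*)\ge|u|/(LN^2)\qquad\text{for all }u .$$

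*Proof.* Put $k=rN$ and $M=\{i\notin S:|q_i|\le r\}$. At least $N/4$ agents outside $S$ have $|\mu_i|\le4R$. By (Q) and Chernoff's bound, $|M|\ge c_2k$ except with probability $e^{-ck}$.

For a small $\varepsilon$ to be chosen, consider the soft directions
$$\mathcal U=\{u:\ |u|=1,\ \|u\|_\ell\le\varepsilon^2r^2N\}.$$
If a unit vector $u$ is not in $\mathcal U$, then (8) already gives $F(y^*+ru)-F(y^*)\ge\varepsilon^2r^3$. So we may assume that $\mathcal U$ is not empty. Take $\lambda=N(\varepsilon k)^{-3/2}$. By (10), Lemma 1, and the inequalities of Jensen and Markov, the Gaussian width of $\mathcal U$ satisfies
$$
\mathsf w(\mathcal U)=\mathbb E_\zeta\sup_{u\in\mathcal U}\zeta\cdot u\le\sqrt{\varepsilon k}+\mathbb E_\zeta\rho_\lambda\le C\sqrt{\varepsilon k},
$$
except with probability $e^{-\varepsilon k}$. Here $C$ does not depend on $\varepsilon$.

Condition on $S,y^*,s,q,G_S$, which fixes $M$ and $\mathcal U$. Put $x_i=-s_ig_i$ for $i\notin S$. By (9), their joint density is a function of $\sum_ix_i$ times the density of the independent vectors
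$$
\hat x_i=-\frac{|q_i|\,y^*}{1+|y^*|^2}+\Sigma\gamma_i,\qquad\Sigma=(1+y^*y^{*\mathsf T})^{-1/2},
$$
where the $\gamma_i$ are standard normal.

For independent Gaussians with a common covariance, the sample mean is independent of the deviations from it. The extra factor therefore changes only the law of the mean. We may couple the two families so that $x_i=\hat x_i+x_0$, where $x_0$ is the difference of their sample means. The mean of the $x_i$ has norm at most $C$ by (7). So does the mean of the $\hat x_i$, except with probability $e^{-cN}$, because $|q|\le C\sqrt N$.

Hence (8) gives, for a constant $C_3$ and every unit vector $u$,
$$
F(y^*+ru)-F(y^*)\ge\frac{2r}N f(u),\qquad f(u)=\sum_{i\in M}(\gamma_i\cdot\Sigma u-C_3)_+ .
$$
Since $|\Sigma u|\ge(1+R^2)^{-1/2}$, we have $\mathbb E_\gamma f(u)\ge c_3|M|$. Symmetrization, the contraction principle and $\|\Sigma\|\le1$ give [14]
$$
\mathbb E_\gamma\sup_{\mathcal U}(\mathbb E_\gamma f-f)\le4\sqrt{|M|}\,\mathsf w(\mathcal U).
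$$
Fix $\varepsilon$ so small that the right side is at most $c_3|M|/3$. The supremum is a $\sqrt{|M|}$-Lipschitz function of $\gamma$. By Gaussian concentration, $\inf_{\mathcal U}f\ge c_3|M|/3$ except with probability $e^{-ck}$. For $u\in\mathcal U$ the increase of $F$ is then at least $\frac23c_2c_3r^2$. This proves the first claim.

For the second, take $\lambda=LN$. By Lemma 1 and Markov's inequality, $K_\lambda$ has Gaussian measure at least $3/4$ except with probability $C/L$. For a unit vector $u$, the set $K_\lambda$ lies in the slab $|\zeta\cdot u|\le\lambda\|u\|_\ell$. Since $\mathbb P(|Z|\le1)<3/4$, this forces $\lambda\|u\|_\ell\ge1$. Now apply (8). ∎

*Proof of Theorem 1.* Let $r_*$ be the largest of the radii $1,\frac12,\frac14,\dots$ at which the first bound of Lemma 3 fails, or $0$ if there is none. Then $\mathbb P(\mathcal G,\,r_*\ge r)\le Ce^{-crN}$ for $r\ge1/N$.

If $r_*<1$, convexity gives $F(y^*+u)-F(y^*)\ge c|u|^3$ for $2r_*\le|u|\le R$. By (6), $|u(\tau)|$ is non-increasing, and $d|u|/d\tau\le-c|u|^2$ in that range. In all cases, including $r_*=1$, we get for every $\tau>0$

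$$
|u(\tau)|\le C(r_*+\tau^{-1}),\qquad\|u(\tau)\|_4\le C(N^{-1}+\tau^{-1}). \tag{15}
$$

With (14), this proves the first half of (4).

Since $F$ and the speed are non-increasing, the identity $dF/d\tau=-|\dot y|^2$ and (6) give, on $\mathcal G$,

$$
\tau|\dot y(3\tau)|^2\le F(y(2\tau))-F(y^*)\le\frac{|u(\tau)|^2}{2\tau}. \tag{16}
$$

With (15), this is the upper bound on $\overline{\mathcal H}$.

For the lower bound, put $\Lambda=1_{\mathcal G}|y(L\tau)-y(\tau)|$. If $L$ is a large constant and $1\le\tau\le N/L$, then (14) and (15) give $\|\Lambda\|_2\ge c/\tau$ and $\|\Lambda\|_4\le C/\tau$. As $\Lambda\le L\tau|\dot y(\tau)|$, we obtain $\overline{\mathcal H}\ge c\tau^{-4}$. This proves (a).

The upper bounds in (b) follow from (15) and (16), because $r_*\le N^{-1/7}$ with probability tending to one. For the lower bounds fix $1\le\tau\le2N^{1/7}$. By the Paley–Zygmund inequality, the set of samples with $\Lambda\ge c/\tau$ has probability at least $c$. By Gaussian isoperimetry [14], all but a fraction $1/N$ of the samples $(G,b,\sqrt N\eta)$ are within Euclidean distance $C\sqrt{\log N}$ of this set.

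For two samples in $\mathcal G$ at such a distance, the functions $F$ and $\hat F$ differ by at most $\epsilon_N=C\sqrt{\log N/N}$ on the ball of radius $R$. Convexity gives
$$
\tfrac12\frac d{d\tau}|y-\hat y|^2\le F(\hat y)-F(y)+\hat F(y)-\hat F(\hat y)\le2\epsilon_N .
$$
Up to time $L\tau$ the two trajectories therefore differ by at most $C\sqrt{\tau\epsilon_N}=o(1/\tau)$. So $\Lambda\ge c/(2\tau)$ except with probability $2/N$. We have $\Lambda\le2|u(\tau)|$ and $\Lambda\le L\tau|\dot y(\tau)|$. A union bound over dyadic $\tau$, and the monotonicity of $|u|$ and $|\dot y|$, complete (b).

For (c), use (14), (15) and Paley–Zygmund at $\tau=N$. They show that $u(N)\ne0$ with probability at least $c$, and then $t_*>2\kappa DN$. Conversely, except with probability $C/L+e^{-cN}$, we have both $|u(N)|\le L/N$ and the second bound of Lemma 3. By (6), $d|u|/d\tau\le-1/(LN^2)$ until $u$ vanishes, which happens by $\tau=(1+L^2)N$. ∎

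Taking $\tau=\delta^{-2/3}$ in (13) and (15) also shows that the exponent $2/3$ of Lemma 2 is exact for $N^{-3/2}\le\delta\le1$.

We turn to non-zero temperature. One might hope to reach $p^*$ sooner by starting warm and cooling. The next result shows that this cannot improve the exponent.

**Theorem 2.** *Let $T(t)\in[0,\kappa]$ be any deterministic, piecewise continuous schedule, which may depend on $N$. The solution of (2) satisfies $\overline{\Delta^2}\ge c\,\tau^{-2}$ for all $1\le\tau\le N$, with $c$ independent of the schedule.*

*Proof.* At temperature $T=\kappa\theta$ the dynamics is the gradient flow of
$$
F_\theta(y)=\eta\cdot y+\frac\theta N\sum_i\log\Big(2\cosh\frac{b_i+g_i\cdot y}{\theta}\Big),
$$
with $F_0=F$. This function is convex and satisfies $F\le F_\theta\le F+\theta\log2$. For $\theta\le1$, on $\mathcal G$,
$$\tfrac12\frac{d}{d\tau}|y|^2\le F_\theta(0)-F_\theta(y)\le5-c_0|y|,$$
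so $|y|\le R$ at all times. The speed is still at most $|\eta|+\|G\|/\sqrt N$, and $F_\theta-\eta\cdot y$ does not depend on $\eta$. These are the only properties used in (13). Lemma 2 does not involve the trajectory, so (14) follows as before. ∎

The power law is also present in the game itself, with all its noise, when the initial scores are widely spread.

**Theorem 3.** *For the discrete game (1) at any constant temperature $T\ge0$, we have $c\,\tau^{-2}\le\overline{\Delta^2}\le C\tau^{-2}$ at all rounds $t$ such that*
$$1\le\tau\le c\min\Big\{N,\Big(\frac{\kappa}{1+T}\Big)^{1/3}\Big\}.$$

*Proof.* Fix a sample in $\mathcal G$ and write $p(t)=\kappa(b+Gy_t)$. Then (1) reads
$$
y_{t+1}=y_t-\frac1{2\kappa}(\phi_t\cdot I)\,I,\qquad\phi_t=\eta+G^{\mathsf T}z/N,\qquad|\phi_t|\le3 .
$$
Put $\nu=1/(2\kappa D)$ and $\theta=T/\kappa$. Given the past, the step has mean in $-\nu\,\partial F_\theta(y_t)$ and second moment at most $C\nu/\kappa$.

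Let $x_t$ be the zero temperature flow (5) at $\tau=\nu t$. Convexity, and the bound $3$ on the speed of the flow and on the slope of $F$, give
$$
\begin{aligned}
(y_t-x_t)\cdot\mathbb E[y_{t+1}-y_t\mid\text{past}]&\le\nu\big(F(x_t)-F(y_t)+\theta\big),\\
-(y_t-x_t)\cdot(x_{t+1}-x_t)&\le\nu\big(F(y_t)-F(x_t)\big)+C\nu^2 .
\end{aligned}
$$
On expanding $|y_{t+1}-x_{t+1}|^2$ the values of $F$ cancel, so its mean grows by at most $C\nu(1+T)/\kappa$ per round. Hence $\mathbb E|y_t-x_t|^2\le C\tau(1+T)/\kappa$. In the stated range this is an arbitrarily small multiple of $\tau^{-2}$, if the constant in the range is small enough. The claim follows from (14) and (15). ∎

For fixed $T$, large $\kappa$ and large $N$, the scores of the game are thus still relaxing after a number of rounds of order $N\kappa^{4/3}$, although the natural unit of time is $N\kappa$.

The picture that emerges is of a phase which is marginal at every point. At $T=0$ exactly $D$ agents end with tied scores, just enough to cancel the $D$ components of the total bid. A small random force of size $\delta$ saturates at most of order $\delta^{2/3}N$ of them, and this sets all the exponents above.

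Some questions remain open. The lower bound on $t_*$ is proved only for a fixed fraction of the samples, and the bounds for individual samples only for $\tau\le N^{1/7}$. We have not computed the amplitudes in (4), nor treated non-Gaussian strategies. We also do not know where the power law really ends in the noisy game, since the window of Theorem 3 may well be shorter than the true one.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[3] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[4] J. P. Garrahan, E. Moro and D. Sherrington, *Continuous time dynamics of the Thermal Minority Game*, Phys. Rev. E **62**, R9 (2000).

[5] M. Marsili and D. Challet, *Continuum time limit and stationary states of the Minority Game*, cond-mat/0102257.

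[6] J. A. F. Heimel and A. C. C. Coolen, *Generating functional analysis of the dynamics of the batch Minority Game with random external information*, cond-mat/0012045.

[7] D. Challet, M. Marsili and R. Zecchina, Comment on Ref. [3], cond-mat/0004308.

[8] A. Ben-Hur, J. Feinberg, S. Fishman and H. T. Siegelmann, *Probabilistic analysis of a differential equation for linear programming*, cs/0110056.

[9] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, arXiv:2501.00728.

[10] S. Franz, A. Sclocchi and P. Urbani, *Critical jammed phase of the linear perceptron*, arXiv:1902.08243.

[11] D. Aldous and A. G. Percus, Proc. Natl. Acad. Sci. USA **100**, 11211 (2003).

[12] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014); D. Gamarnik, Proc. Natl. Acad. Sci. USA **118**, e2108492118 (2021).

[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland, 1973), Chap. III.

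[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991); R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] Y. Gordon, Israel J. Math. **50**, 265 (1985). The form used here is that of C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. 28th Conference on Learning Theory, 1683 (2015).

[16] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis* (Springer, 1987).

[17] J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, Math. Program. **165**, 471 (2017).

[18] S. Mendelson, *Learning without concentration*, J. ACM **62**, 21 (2015).
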